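\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{fullpage}

\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{defn}{Definition}

\newcommand{\BS}{\mathcal{B}}
\newcommand{\FS}{\mathcal{F}}
\newcommand{\AS}{\mathcal{A}}
\newcommand{\DD}{\mathcal{D}}
\newcommand{\bN}{\boldsymbol{N}}
\newcommand{\bx}{\boldsymbol{x}}
\newcommand{\by}{\boldsymbol{y}}
\newcommand{\bv}{\boldsymbol{v}}
\newcommand{\bz}{\boldsymbol{z}}
\newcommand{\br}{\boldsymbol{r}}
\newcommand{\bp}{\boldsymbol{p}}
\newcommand{\bq}{\boldsymbol{q}}
\newcommand{\bzeta}{\boldsymbol{\zeta}}
\newcommand{\eps}{\varepsilon}
\newcommand{\OPT}{\operatorname{OPT}}
\newcommand{\cost}{\operatorname{cost}}

\begin{document}

\title{Global Stability of Load Balancing with Network Latencies:\\
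A Dichotomy for Distributed Gradient Descent}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Distributed Gradient Descent Load Balancing (DGD-LB) routes requests to distant backends using delayed marginal costs. Balseiro, Mirrokni and Wydrowski proved that it is locally stable in a fluid model and asked when it is globally stable. We show that the answer depends on how fast backends saturate. Consider smooth, strictly concave processing rates $\ell$ with finite capacity for which $\gamma=\lim_{n\to\infty}-\ell''(n)/\ell'(n)$ exists. If $\gamma=0$ at every backend, then on every feasible network all sufficiently small step-sizes give convergence to an optimal routing from every initial state, with bounded total regret. If $\gamma>0$, then for every latency there is a feasible two-backend network on which \emph{no} step-size is globally stable. From an open set of initial states all traffic swings between the backends forever, and the average cost tends to infinity as the step-size tends to zero. For hyperbolic rates on this network, we determine the critical spare capacity up to a constant factor at small latencies.

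We also give an explicit per-backend condition for global stability on arbitrary networks, whose constant cannot be improved. For a class of rates that includes the hyperbolic ones, it shows that capping the reported gradients restores global stability.
\end{abstract}

\section{Introduction}

A global serving system has to recover from large disturbances. After an outage or a surge in demand, the routing may be far from optimal, and frontends have to correct it using reports that are out of date when they arrive.

\citet{bmw} introduced Distributed Gradient Descent Load Balancing (DGD-LB) for systems with such latencies. They proved that small step-sizes make the optimal routing locally stable, observed convergence from random initial states in simulations, and left the characterization of global stability open. The routing mechanism has since become part of a production load balancer for generative AI inference \citep{dlb}.

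It is natural to expect that a sufficiently cautious step-size overcomes any fixed latency. We prove that this is true when backends approach their capacity subexponentially, and that it fails at high load when they approach it exponentially.

\subsection{Main Contributions}

We use the fluid model of \citet{bmw}, with arbitrary bipartite topologies and heterogeneous latencies. A backend with workload $n$ serves requests at a smooth, strictly concave rate $\ell(n)$ and reports the \emph{price} $1/\ell'(n)$. Our main result, Theorem~\ref{thm:main}, is a dichotomy for backends with finite capacity whose prices have a limiting exponential growth rate $\gamma$. The paper makes the following contributions.

\begin{itemize}
\item \emph{Global Convergence}: With finite capacities, all sufficiently small step-sizes are globally stable if each backend has enough spare capacity to cover the growth of its price during a round trip (Theorem~\ref{thm:capacity}). This always holds when $\gamma=0$. The total regret is then bounded. The optimal routing need not be unique or strictly complementary.

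\item \emph{Oscillations at Every Step-Size}: When $\gamma>0$, a network with two identical, highly utilized backends has a persistent oscillation for every step-size (Theorem~\ref{thm:osc}). Slowly vanishing step-sizes make the workloads unbounded. This covers the hyperbolic rates of \citet{bmw}, for which our conditions for stability and instability match up to a constant factor at small latencies (Corollary~\ref{cor:threshold}).

\item \emph{An Explicit Step-Size Rule}: When prices grow at most linearly with throughput, one inequality per backend guarantees global stability, and its constant is best possible (Theorem~\ref{thm:sector}). For rates of increasing and unbounded curvature, a cap on prices makes it enough to check the inequality at the optimum (Corollary~\ref{cor:cap}).

\item \emph{Bounded Workloads}: On every feasible network with finite capacities, every choice of constant step-sizes keeps the workloads bounded (Proposition~\ref{prop:bounded}).
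\end{itemize}

The intuition for the dichotomy is as follows. Under a small step-size, an overloaded backend fills up until its price is high enough to turn the traffic around. The frontend acts on stale prices, so it overcorrects. If the price grows subexponentially, it changes by a vanishing fraction during a round trip at high workloads, and the overcorrection is negligible. If it grows exponentially, it changes by a fixed factor at all high workloads. A smaller step-size then raises the workload at which the turn happens but does not reduce the overcorrection. When the overcorrection exceeds the spare capacity, the other backend is overloaded in turn.

\subsection{Other Related Work}

The closest work is \citet{bmw} and \citet{dlb}. The latter proves a global, cumulative performance guarantee for gradient descent routing with a general price $f$. It assumes finite capacities and \emph{additively slowly varying} prices, meaning that $f(n+H)/f(n)\to1$ for each $H$. We take the general prices from that paper, and our functional starts from a Lyapunov function of the same two-part form. Exponential saturation lies outside its assumptions. Theorem~\ref{thm:capacity} replaces slow variation by a condition that allows exponential growth, and Theorem~\ref{thm:osc} shows that some such condition is needed. Without latencies, \citet{zhang} prove global convergence for a greedy policy.

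Small steps are known to overcome stale information in routing models whose costs are Lipschitz functions of the flows \citep{tb,fv}. In congestion control, \citet{wa} derive global stability from passivity, and \citet{faw} and \citet{yds} treat delays. Our convergence proof belongs to this tradition. It uses standard Lyapunov--Krasovskii integrals \citep{fridman} and the limit argument of \citet{opial}. Its main additional ingredient is a split of each price into a bounded part and an excess, whose delays are compensated in different ways.

It is also well known that stale information can cause oscillations \citep{mitz,prw,abe}. \citet{balazs} constructs periodic solutions of a rate control model by a return map, for gains at which the equilibrium is linearly unstable. We too follow a solution from one crossing to the next. Our oscillations exist at all gains, including those at which the equilibrium is locally asymptotically stable.

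\section{Model}

Let $(\FS,\BS,\AS)$ be a finite bipartite graph of frontends, backends and arcs, without isolated nodes. The neighborhoods of frontend $i$ and backend $j$ are $\BS_i$ and $\FS_j$. Frontend $i$ receives requests at rate $\lambda_i>0$ and splits them according to a vector $\bx_i(t)$ in the probability simplex $\Delta_i$ on $\BS_i$. Arc $(i,j)$ has latency $\tau_{ij}>0$. We write $\tau_i=\max_{j\in\BS_i}\tau_{ij}$ and $\bar\tau=\max_i\tau_i$.

Backend $j$ has workload $N_j(t)\ge0$, processing rate function $\ell_j$, capacity $\mu_j=\ell_j(\infty)$ and price function $f_j$. Given step-sizes $\eta_i>0$ and arc costs $d_{ij}\ge0$, the dynamics are
\begin{align}
\dot N_j(t)&=\sum_{i\in\FS_j}\lambda_ix_{ij}(t-\tau_{ij})-\ell_j(N_j(t))\,,\label{eq:N}\\
\dot\bx_i(t)&=\Pi_{\bx_i(t)}\big(-\eta_i\boldsymbol g_i(t)\big)\,,\qquad
g_{ij}(t)=f_j(N_j(t-\tau_{ij}))+d_{ij}\,.\label{eq:x}
\end{align}
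Here $\Pi_{\bx_i}$ is the Euclidean projection onto the tangent cone of $\Delta_i$ at $\bx_i$. Its optimality conditions give
\begin{equation}\label{eq:proj}
\Pi_{\bx_i}(\bzeta)_j=\begin{cases}\zeta_j-\beta&\text{if }x_{ij}>0\,,\\ (\zeta_j-\beta)_+&\text{if }x_{ij}=0\,,\end{cases}
\end{equation}
where $\beta$ is the unique number for which the components sum to zero.

A pair $(\bN^*,\bx^*)$ is an \emph{equilibrium} if $\sum_i\lambda_ix^*_{ij}=\ell_j(N_j^*)$ for all $j$, and each frontend uses only arcs that attain $c_i:=\min_{j\in\BS_i}\{f_j(N_j^*)+d_{ij}\}$. The following assumption is in force throughout.

\begin{assumption}\label{as:main}
Each $\ell_j$ is locally Lipschitz and strictly increasing, with $\ell_j(0)=0$. Each $f_j$ is non-negative, continuous and non-decreasing. There is an equilibrium $(\bN^*,\bx^*)$ such that $f_j(n)\ne f_j(N_j^*)$ whenever $n\ne N_j^*$.
\end{assumption}

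An initial state is a continuous history of $(\bN,\bx)$ on $[-\bar\tau,0]$, and histories carry the supremum norm. Each history determines a unique solution that is locally Lipschitz on $[0,\infty)$. This follows from the method of steps and the theory of \citet{brezis}, as in Lemma~3 of \citet{bmw}. Statements about time derivatives hold almost everywhere.

\subsection{Optimal Static Routing and DGD-LB}

The amount of requests traveling on arc $(i,j)$ is $N_{ij}(t)=\lambda_i\int_{t-\tau_{ij}}^tx_{ij}(s)\,ds$. The total amount in the system is $\cost(t)=\sum_jN_j(t)+\sum_{(i,j)}N_{ij}(t)$. The benchmark is
\begin{equation}\label{eq:opt}
\OPT=\min_{\bN\ge0,\ \bx_i\in\Delta_i}\Big\{\sum_jN_j+\sum_{(i,j)}\lambda_ix_{ij}\tau_{ij}\ :\ \sum_{i\in\FS_j}\lambda_ix_{ij}=\ell_j(N_j)\ \ \forall j\Big\}\,.
\end{equation}
A network is \emph{feasible} if this problem is feasible, in which case the minimum is attained.

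DGD-LB is the choice $f_j=1/\ell_j'$ and $d_{ij}=\tau_{ij}$. Whenever we refer to DGD-LB, we assume that the network is feasible and that each $\ell_j$ is twice continuously differentiable on $[0,\infty)$, with $\ell_j(0)=0$, $\ell_j'>0$ and $\ell_j''<0$. The equilibria are then exactly the optimal solutions of \eqref{eq:opt} \citep[Lemma~2 and Proposition~1]{bmw}, and Assumption~\ref{as:main} holds.

The \emph{saturation rate} of a processing rate function with finite capacity is
\[
\gamma=\lim_{n\to\infty}\frac{-\ell''(n)}{\ell'(n)}=\lim_{n\to\infty}\frac{f'(n)}{f(n)}\in[0,\infty]\,,
\]
when the limit exists. For example, $\ell(n)=n/(1+n)$ has $\gamma=0$. The \emph{hyperbolic} rate
\begin{equation}\label{eq:hyp}
\ell(n)=\frac{n+\log\cosh k-\log\cosh(k-n)}{2s}\,,
\end{equation}
which \citet{bmw} use for $k$ servers with service time $s$, has $f(n)=s(1+e^{2(n-k)})$ and $\gamma=2$.

The \emph{two-backend network} has one frontend with arrival rate $\lambda$ and two backends with the same rate $\ell$, capacity $\mu$ and latency $\tau$. Its utilization is $\rho=\lambda/(2\mu)$, and it is feasible when $\rho<1$.

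\section{Global Stability Analysis}

\begin{defn}
The dynamics are \emph{globally stable} if every equilibrium is stable in the sense of Lyapunov and, from every initial state, $(\bN(t),\bx(t))$ converges to an equilibrium with workloads $\bN^*$.
\end{defn}

\begin{thm}\label{thm:main}
Consider DGD-LB with processing rates that have finite capacities and whose saturation rates exist.
\begin{enumerate}
\item If all saturation rates are zero, then for every feasible network there is $\bar\eta>0$ such that DGD-LB is globally stable whenever $\max_i\eta_i\le\bar\eta$.
\item If $\ell$ has a positive saturation rate, then for every $\tau>0$ there is $\rho_0<1$ such that, on the two-backend network with any $\rho\in(\rho_0,1)$, no step-size makes DGD-LB globally stable.
\end{enumerate}
\end{thm}

The two parts are special cases of Theorems~\ref{thm:capacity} and~\ref{thm:osc} below. We first state these results and discuss their consequences. The theorems are proved in Section~\ref{sec:proof}, and the supporting lemmas and propositions in the appendix.

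\subsection{Prices of Moderate Growth}

Define the \emph{gain} of backend $j$ and, for $M\in(N_j^*,\infty]$, the slope of its price against its throughput:
\[
a_j=\sum_{i\in\FS_j}\lambda_i\eta_i(\tau_{ij}+\tau_i)\,,\qquad
\kappa_j(M)=\sup_{0\le n<M,\ n\ne N_j^*}\frac{f_j(n)-f_j(N_j^*)}{\ell_j(n)-\ell_j(N_j^*)}\,.
\]

\begin{thm}\label{thm:sector}
If $a_j\kappa_j(\infty)<1$ for every backend $j$, then the dynamics are globally stable.
\end{thm}

For DGD-LB we have $f_j'=\psi_j\ell_j'$, where $\psi_j=-\ell_j''/(\ell_j')^3$ is the \emph{curvature}. The ratio that defines $\kappa_j$ is therefore a weighted average of $\psi_j$ between $N_j^*$ and $n$. The local condition of \citet[Proposition~2]{bmw} for one frontend is
\begin{equation}\label{eq:local}
2\tau_{ij}\lambda_i\eta_i\,\psi_j(N_j^*)<1\quad\text{for all }j\,.
\end{equation}
Their square-root rates have constant curvature. For those rates, with one frontend and equal latencies, Theorem~\ref{thm:sector} shows that \eqref{eq:local} already implies global stability. With several frontends, our condition involves only the neighbors of each backend and needs no spectral gap. It does not subsume the local conditions, because $\kappa_j$ is a global quantity and $\tau_i$ is a maximum over all arcs.

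The constant $1$ cannot be increased. On the two-backend network, the linearized equation for $N_1-N_2$ has characteristic equation $z^2+\ell'z+\lambda\eta f'e^{-2\tau z}=0$, with derivatives taken at $N^*$. It has a root with positive real part once $\lambda\eta f'>\omega\sqrt{\omega^2+\ell'^2}$, where $\omega\in(0,\pi/(4\tau))$ solves $\omega\tan(2\tau\omega)=\ell'$ (see, e.g., \citealp[Theorem~3.2]{balazs}). Since $\omega^2\le\ell'/(2\tau)$, the equilibrium for $\ell(n)=\sqrt{1+2n}-1$ is unstable when $a_j\kappa_j(\infty)>\sqrt{1+2\tau\ell'}$. This bound tends to $1$ as $\tau\to0$.

If a backend has finite capacity, then $\kappa_j(\infty)=\infty$ under DGD-LB. A cap on its price brings it within the scope of the theorem.

\begin{cor}\label{cor:cap}
In the setting of DGD-LB, suppose that each $\psi_j$ is strictly increasing and unbounded, and that $a_j\psi_j(N_j^*)<1$. Let $M_j$ solve $a_j\psi_j(M_j)=1$, and replace the price by $f_j(n)=1/\ell_j'(\min\{n,M_j\})$. Then the dynamics are globally stable and converge to an optimal solution of \eqref{eq:opt}.
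\end{cor}

\begin{proof}
Since $M_j>N_j^*$, the cap does not change the equilibria with workloads $\bN^*$, and Assumption~\ref{as:main} still holds. The ratio defining $\kappa_j(\infty)$ is largest at $n=M_j$, where it is strictly less than $\psi_j(M_j)=1/a_j$.
\end{proof}

Hyperbolic rates satisfy the hypothesis on $\psi_j$. A backend can compute its cap from $\ell_j$ and $a_j$ without knowing the optimal solution. On the two-backend network, the step-size condition of the corollary is exactly \eqref{eq:local}.

\subsection{Backends with Finite Capacity}

We return to unbounded prices. No choice of constant step-sizes can make the workloads diverge.

\begin{prop}\label{prop:bounded}
Suppose that $\mu_j<\infty$ and $f_j(n)\to\infty$ for all $j$. For any step-sizes there is a constant $\bar N$, independent of the initial state, such that $\max_jN_j(t)\le\bar N$ for all large $t$. For DGD-LB on the two-backend network with a hyperbolic rate, $\bar N=O(\log(1/\eta))$ as $\eta\to0$.
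\end{prop}

Let $L_j=\max\{\mu_j,\sum_{i\in\FS_j}\lambda_i\}$, so that $|\dot N_j|\le L_j$. During a round trip on arc $(i,j)$, the workload moves by at most $H_{ij}=2\tau_{ij}L_j$.

\begin{thm}\label{thm:capacity}
Suppose that, for every backend $j$, we have $\mu_j<\infty$, $f_j(n)\to\infty$, $\kappa_j(M)<\infty$ for all finite $M$, and
\begin{equation}\label{eq:headroom}
\sum_{i\in\FS_j}\lambda_i\left(\limsup_{n\to\infty}\frac{f_j(n+H_{ij})}{f_j(n)}-1\right)<\mu_j-\ell_j(N_j^*)\,.
\end{equation}
Then there is $\bar\eta>0$ such that the dynamics are globally stable whenever $\max_i\eta_i\le\bar\eta$.
\end{thm}

The proof gives the explicit step-size condition \eqref{eq:explicit}. For DGD-LB with finite capacities, only \eqref{eq:headroom} needs to be checked. If backend $j$ has a finite saturation rate $\gamma_j$, the left-hand side equals $\sum_i\lambda_i(e^{\gamma_jH_{ij}}-1)$. It vanishes when $\gamma_j=0$, which gives part~1 of Theorem~\ref{thm:main}.

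\begin{prop}\label{prop:regret}
If DGD-LB satisfies the conditions of Theorem~\ref{thm:sector}, or those of Theorem~\ref{thm:capacity} with sufficiently small step-sizes, then every solution has bounded total regret:
\[
\sup_{T\ge0}\left|\int_0^T\big(\cost(t)-\OPT\big)\,dt\right|<\infty\,.
\]
\end{prop}

\subsection{Persistent Oscillations}

A solution on the two-backend network \emph{swings forever} if the probability $x_1(t)$ of routing to the first backend takes each of the values $0$ and $1$ at arbitrarily large times.

\begin{thm}\label{thm:osc}
Consider DGD-LB on the two-backend network, in either of the following cases:
\begin{enumerate}
\item[(A)] $\liminf_{n\to\infty}-\ell''(n)/\ell'(n)>0$ and $\rho_0<\rho<1$, for a suitable $\rho_0=\rho_0(\ell,\tau)<1$;
\item[(B)] $\ell$ is hyperbolic and $0<(1-\rho)/\rho\le\min\{1,\lambda\tau\}/40$.
\end{enumerate}
Then the following statements hold.
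\begin{enumerate}
\item For every $\eta>0$, there is a non-empty open set of initial states whose solutions swing forever.
\item Along these solutions, $\liminf_{T\to\infty}\frac1T\int_0^T\cost(t)\,dt$ tends to infinity as $\eta\to0$. For hyperbolic rates it is $\Theta(\log(1/\eta))$.
\item In case (A), there is $\vartheta=\vartheta(\ell,\tau)>0$ such that part~1 also holds for every positive $C^1$ schedule $\eta(t)$ with $|\dot\eta|\le\vartheta\eta$. If $\eta(t)\to0$, the workloads of these solutions are unbounded.
\end{enumerate}
\end{thm}

Case (A) gives part~2 of Theorem~\ref{thm:main}. Part~3 covers the usual schedules $\eta_0/(t+t_0)^p$ with $t_0$ large. Case (B) applies, for instance, to backends with five servers each, a service time of one second, a latency of $0.1$ seconds and $98\%$ utilization. There is no conflict with the simulations of \citet{bmw}, which use $90\%$ utilization and clip gradients to avoid overflows. Corollary~\ref{cor:cap} shows that limiting the gradients can itself change the global behavior.

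\begin{cor}\label{cor:threshold}
Consider DGD-LB on the two-backend network with a hyperbolic rate and $1/2\le\rho<1$. If $(1-\rho)/\rho\ge10\lambda\tau$, all sufficiently small step-sizes are globally stable. If $(1-\rho)/\rho\le\min\{1,\lambda\tau\}/40$, no step-size is.
\end{cor}

\begin{proof}
Here $L_j=\lambda$, so \eqref{eq:headroom} reads $2(e^{4\lambda\tau}-1)<(1-\rho)/\rho$. The first hypothesis forces $\lambda\tau\le1/10$, and then $2(e^{4\lambda\tau}-1)<10\lambda\tau$. The second claim is case (B).
\end{proof}

Thus, for small $\lambda\tau$, the relative spare capacity that makes tuning possible is of order $\lambda\tau$, the amount of requests in transit.

\section{Proof of Main Result}\label{sec:proof}

\subsection{A Lyapunov--Krasovskii Functional}

Fix an equilibrium $(\bN^*,\bx^*)$ as reference. Let $w_i=\lambda_i\eta_i$, and define the deviations and reduced costs
\[
y_{ij}=\lambda_i(x_{ij}-x_{ij}^*)\,,\qquad p_j=f_j(N_j)-f_j(N_j^*)\,,\qquad r_{ij}=f_j(N_j^*)+d_{ij}-c_i\ge0\,.
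\]
Since $r_{ij}x^*_{ij}=0$, both of the following quantities are non-negative:
\[
R_i=\sum_{j\in\BS_i}r_{ij}y_{ij}\,,\qquad \DD_j=p_j\cdot\big(\ell_j(N_j)-\ell_j(N_j^*)\big)\,.
\]

Choose thresholds $M_j>N_j^*$, either all finite or all infinite, and split each price deviation as
\[
p_j=q_j+h_j\,,\qquad q_j=f_j(\min\{N_j,M_j\})-f_j(N_j^*)\,,\qquad h_j\ge0\,.
\]
Let $\bp_i(t)=(p_j(t-\tau_{ij}))_{j\in\BS_i}$ be the deviations seen by frontend $i$, and define $\bq_i(t)$ likewise. The projection is positively homogeneous and ignores a constant added to all components. Hence $\dot\by_i=w_i\Pi_{\bx_i}(-\br_i-\bp_i)$. We split this velocity as
\[
\dot\by_i=w_i(\bv_i+\bz_i)\,,\qquad \bv_i=\Pi_{\bx_i}(-\br_i-\bq_i)\,.
\]
For finite thresholds, $P=\max_{(i,j)}\{f_j(M_j)+d_{ij}\}$ bounds all $|q_j|$ and $r_{ij}$. For infinite thresholds we have $h_j=0$ and $\bz_i=0$, and every term containing them is omitted.

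\begin{lem}\label{lem:proj}
For every frontend $i$:
\begin{enumerate}
\item $\frac{d}{dt}\|\by_i\|^2/(2w_i)\le-R_i-\by_i^\top\bp_i$;
\item $\|\bv_i\|^2+2\br_i^\top\bv_i\le\|\bq_i\|^2$;
\item $\sum_j(z_{ij})_+=\frac12\sum_j|z_{ij}|\le\sum_jh_j(t-\tau_{ij})$.
\end{enumerate}
\end{lem}

We start from
\[
V=\sum_i\frac{\|\by_i\|^2}{2w_i}+\sum_j\int_{N_j^*}^{N_j}\big(f_j(n)-f_j(N_j^*)\big)\,dn\,.
\]
By Assumption~\ref{as:main}, each integral is convex in $N_j$, positive for $N_j\ne N_j^*$, and unbounded as $N_j\to\infty$. Equation~\eqref{eq:N} and part~1 of Lemma~\ref{lem:proj} give
\begin{equation}\label{eq:V}
\dot V\le-\sum_iR_i-\sum_j\DD_j+\sum_{(i,j)}\big[p_j(t)y_{ij}(t-\tau_{ij})-y_{ij}(t)p_j(t-\tau_{ij})\big]\,.
\end{equation}
The bracket is the error caused by latency. We compensate for it on each arc. Write $\tau=\tau_{ij}$ and drop the indices of $w,y,v,z,q,h$. Define
\begin{align*}
C_{ij}(t)&=\int_0^\tau\Big[-y(t-s)q(t-\tau+s)+w(\tau-s)\big(q^2+v^2\big)(t-s)+w\tau_i\,q(t-s)^2\Big]ds\,,\\
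E_{ij}(t)&=\int_0^\tau\Big[y(t-s)h(t-\tau-s)+2Pw(\tau-s)|z(t-s)|+6Pw\tau_i\,h(t-s)\Big]ds\,.
\end{align*}
The first term of $C_{ij}$ trades the error in $q$ for the change in routing over a round trip, which is small when step-sizes are small. The first term of $E_{ij}$ trades the error in $h$ for the change in price over a round trip, which \eqref{eq:headroom} controls. For $t\ge\bar\tau$, let
\[
W=V+2\sum_i\tau_iR_i+\sum_{(i,j)}(C_{ij}+E_{ij})\,.
\]

\begin{lem}\label{lem:drift}
For $t\ge\bar\tau$,
\begin{equation}\label{eq:drift}
\dot W\le-\sum_iR_i-\sum_j\DD_j+\sum_ja_j\big(q_j^2+6Ph_j\big)+\sum_{(i,j)}\lambda_i\big|h_j(t)-h_j(t-2\tau_{ij})\big|\,.
\end{equation}
If the thresholds are infinite, then also $W\ge V/4$.
\end{lem}

\begin{lem}\label{lem:conv}
Consider a solution with bounded workloads. Suppose there is $\theta<1$ such that, for every reference equilibrium with workloads $\bN^*$,
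\begin{equation}\label{eq:decay}
\dot W\le-\sum_iR_i-(1-\theta)\sum_j\DD_j\qquad\text{for }t\ge2\bar\tau\,.
\end{equation}
Then all $R_i$ and $\DD_j$ are integrable on $[0,\infty)$, and the solution converges to an equilibrium with workloads $\bN^*$.
\end{lem}

\subsection{Global Convergence}

\begin{proof}[Proof of Theorem~\ref{thm:sector}]
Take infinite thresholds. Then $q_j^2\le\kappa_j(\infty)\DD_j$, so \eqref{eq:decay} holds from time $\bar\tau$ on, with $\theta=\max_ja_j\kappa_j(\infty)$. Hence $V(t)\le4W(\bar\tau)$ for $t\ge\bar\tau$. The workloads are therefore bounded, and Lemma~\ref{lem:conv} gives convergence. In particular, every equilibrium has workloads $\bN^*$ and can serve as the reference.

For Lyapunov stability, let the history tend to the reference equilibrium. We have $\frac d{dt}\|\by_i\|\le w_i\|\bp_i\|$ and $\frac d{dt}|N_j-N_j^*|\le\sum_i|y_{ij}(t-\tau_{ij})|$. Applying these bounds on successive intervals of length $\min\tau_{ij}$ shows that the solution tends to the equilibrium uniformly on $[0,\bar\tau]$. Part~2 of Lemma~\ref{lem:proj} and $\dot R_i=w_i\br_i^\top\bv_i$ give
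\begin{equation}\label{eq:speed}
\int_t^{t'}\|\bv_i\|^2\le\frac{2R_i(t)}{w_i}+\int_t^{t'}\|\bq_i\|^2\qquad\text{for }0\le t\le t'\,.
\end{equation}
Thus $W(\bar\tau)\to0$, and stability follows from $V(t)\le4W(\bar\tau)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:capacity}]
Let $H_j=\max_iH_{ij}$. For $n\ge H_j$, put
\[
\omega_j(n)=\sum_{i\in\FS_j}\lambda_i\max\big\{f_j(n+H_{ij})-f_j(n),\ f_j(n)-f_j(n-H_{ij})\big\}\,.
\]
The left-hand side of \eqref{eq:headroom} bounds $\limsup_n\omega_j(n)/f_j(n)$, and $f_j(n)\to\infty$. We can therefore choose $\theta_0\in(0,1)$ and finite thresholds $M_j>N_j^*+2H_j$, independently of the step-sizes, such that
\[
\omega_j(n)\le\theta_0\big(f_j(n)-f_j(N_j^*)\big)\big(\ell_j(n)-\ell_j(N_j^*)\big)\qquad\text{for }n\ge M_j-H_j\,.
\]
For $t\ge2\bar\tau$ it follows that
\[
\sum_{i\in\FS_j}\lambda_i|h_j(t)-h_j(t-2\tau_{ij})|\le\theta_0\DD_j(t)\,.
\]
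Indeed, if $N_j(t)<M_j-H_j$, all these values of $h_j$ vanish. Otherwise the sum is at most $\omega_j(N_j(t))$.

Let $\delta_j=\ell_j(M_j)-\ell_j(N_j^*)$ and $K_j=\max\{\kappa_j(M_j),6P/\delta_j\}$. If $N_j\le M_j$, then $h_j=0$ and $q_j^2\le K_j\DD_j$. If $N_j>M_j$, then $0\le q_j\le K_j\delta_j$, so
\[
q_j^2+6Ph_j\le K_j\delta_j(q_j+h_j)\le K_j\DD_j\,.
\]
By Lemma~\ref{lem:drift}, inequality \eqref{eq:decay} holds as soon as
\begin{equation}\label{eq:explicit}
a_jK_j<1-\theta_0\qquad\text{for all }j\in\BS\,.
\end{equation}
This is true for all sufficiently small step-sizes. The workloads are bounded by Proposition~\ref{prop:bounded}, so Lemma~\ref{lem:conv} gives convergence. Near an equilibrium, the dynamics coincide with those for the capped prices $f_j(\min\{n,M_j\})$. These satisfy the condition of Theorem~\ref{thm:sector} by \eqref{eq:explicit}, which gives Lyapunov stability.
\end{proof}

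\subsection{The Two-Backend Network}

We now prove Theorem~\ref{thm:osc}. Let $b=\lambda/2$, $\delta=\mu-b$, $N^*=\ell^{-1}(b)$ and $D=2\tau$. Let $F$ be a primitive of $f=1/\ell'$, and define
\begin{gather*}
u(t)=\lambda x_1(t-\tau)-b\,,\qquad Z=N_1-N_2\,,\qquad m=\frac{N_1+N_2}2\,,\\
G=b\eta\big(f(N_1)-f(N_2)\big)\,,\qquad U=b\eta\big(F(N_1)+F(N_2)-2F(m)\big)\,.
\end{gather*}
For a time-varying step-size, $\eta$ in these formulas stands for $\eta(t+\tau)$. The dynamics become
\begin{equation}\label{eq:two}
\dot N_1=b+u-\ell(N_1)\,,\qquad \dot N_2=b-u-\ell(N_2)\,,\qquad \dot u(t)=-G(t-D)\,.
\end{equation}
The last equation holds for $t\ge\tau$, except that $\dot u=0$ when $u$ would leave $[-b,b]$.

Convexity of $F$ gives $U\ge0$, and $U=0$ when $Z=0$. Concavity of $\ell$ gives $\dot m\ge b-\ell(m)$, so the region $m\ge N^*$ is invariant. The next lemma collects what we need to know about $\ell$ in this region. Its constants do not depend on the step-size.

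\begin{lem}\label{lem:three}
In cases (A) and (B) there are $c>0$ and $\eps$ with
\[
2\delta\le\eps\le\frac{\nu b}{20}\,,\qquad\text{where }\nu=\min\{1,cDb\}\,,
\]
such that the following hold whenever $Z\ge0$ and $m\ge N^*$:
\[
\text{(i) }\dot U\ge(u-\eps)G\,;\qquad
\text{(ii) }\dot G\ge cuG\ \text{ if }u\ge\eps\,;\qquad
\text{(iii) }\dot Z\ge2u-\eps\ \text{ if }Z\le\frac1{2c}\,.
\]
In case (A), $c$ and $\eps$ depend only on $\ell$ and $\tau$, and (i)--(iii) also hold for schedules with $|\dot\eta|\le c\eps\eta$.
\end{lem}

Call $t_0\ge0$ a \emph{launch toward backend 1} if
\[
Z(t_0)=0\,,\qquad m(t_0)\ge N^*\,,\qquad u\ge\eps\ \text{ on }[t_0,t_0+D]\,,\qquad u(t_0+D)=b\,.
\]
A launch toward backend 2 is defined by replacing $u$ with $-u$. The following lemma is the core of the argument.

\begin{lem}\label{lem:swing}
Every launch toward one backend is followed, more than $D$ time units later, by a launch toward the other.
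\end{lem}

\begin{proof}
By symmetry and a shift of time, consider a launch toward backend 1 at time $0$. Since $\dot Z=2u$ when $Z=0$, we have $Z>0$ just after $0$. Let $T\le\infty$ be the next zero of $Z$. If $T$ is finite, then $u(T)\le0$. Hence $T>D$. Put $I(t)=\int_0^tG$. As $G\ge0$ on $[0,T]$,
\begin{equation}\label{eq:u}
u(t)=\max\{-b,\ b-I(t-D)\}\qquad\text{for }D\le t\le T+D\,.
\end{equation}
For $t\ge D$, the quantity $A(t)=I(t)-I(t-D)$ is the correction that has been triggered but has not yet reached the backends. Let $K=A(D)=I(D)$ and $b_0=b-\eps\ge\frac{19}{20}b$.

\emph{Step 1: the pending correction grows.} Let $t_1$ be the first time after $D$ at which $u=\eps$. By (ii), $G$ increases as long as $u\ge\eps$. So \eqref{eq:u} shows that $t_1$ is finite, and we have $t_1<T$ and $I(t_1-D)=b_0$. Integrating (ii) gives $G\ge c\eps I$ on $[0,t_1]$. In particular,
\begin{equation}\label{eq:G0}
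G_0:=G(t_1-D)\ge c\eps b_0\,.
\end{equation}
Since $G$ increases, $A\ge K$ on $[D,t_1]$. If $K<b_0$, then $t_1>2D$ and we can say more. We have $u\ge b_0-I$ on $[D,t_1]$, so (ii) gives, for $t\in[2D,t_1]$,
\[
A(t)-K\ge D\big(G(t-D)-G(D)\big)\ge cD\int_K^{I(t-D)}(b_0-r)\,dr\,.
\]
We evaluate this at $t_1$, and we also integrate it against $G(t)\ge G(t-D)$. For every value of $K$ we obtain
\[
A(t_1)\ge K+\frac{cD}2(b_0-K)_+^2\,,\qquad \int_D^{t_1}(A-K)G\,dt\ge\frac{cD}3(b_0-K)_+^3\,.
\]
For $\xi\ge0$ we have $\xi+\frac12(1-\xi)_+^2\ge\frac12$. The tangent to $(1-\xi)_+^3$ at $\frac12$ gives $\xi^2+\frac23(1-\xi)_+^3\ge\xi^2-\frac\xi2+\frac13>\frac14$. Take $\xi=K/b_0$, and use $cD\ge\nu/b$ and $1\ge\nu b_0/b$. This yields
\begin{equation}\label{eq:gain}
A(t_1)\ge\frac{\nu b_0^2}{2b}>2\eps\,,\qquad
K^2+2\int_D^{t_1}(A-K)G\,dt\ge\frac{\nu b_0^3}{4b}>4b\eps\,.
\end{equation}

\emph{Step 2: the flow reverses before the workloads meet.} By \eqref{eq:u} and \eqref{eq:gain}, $u(t_1+D)=\max\{-b,\eps-A(t_1)\}<-\eps$. Thus $u$ reaches $-\eps$ at a time $t_2\in(t_1,t_1+D)$. Monotonicity of $G$ on $[0,t_1]$ gives $\dot u\ge-G_0$ on $[D,t_1]$ and $\dot u\le-G_0$ on $[t_1,t_2]$. Therefore
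\[
\int_D^{t_1}u\,dt\ge\frac{b^2-\eps^2}{2G_0}\,,\qquad t_2-t_1\le\frac{2\eps}{G_0}\,.
\]
On $[0,t_1]$, (iii) gives $\dot Z\ge u$ whenever $Z\le1/(2c)$. Hence
\[
Z(t_1)\ge\min\Big\{\frac1{2c},\ \frac{b^2-\eps^2}{2G_0}\Big\}\,.
\]
On $[t_1,\min\{t_2,T\}]$, (iii) shows that $\min\{Z,1/(2c)\}$ decreases at rate at most $3\eps$. Its total loss is at most $6\eps^2/G_0$. This is less than the second entry of the minimum. By \eqref{eq:G0} it is at most $6/(19c)$, so it is also less than the first. We conclude that $T>t_2$. By \eqref{eq:u}, $u\le-\eps$ on $[t_2,T+D]$. Then $\dot Z\le2u\le-2\eps$ on $[t_2,T]$, so $T$ is finite.

\emph{Step 3: the reversal is complete.} It remains to show that $u(T+D)=-b$, that is, $J:=I(T)\ge2b$. On $[D,T]$ we have $u-\eps\ge b_0-I+A$. Since $U(T)=0\le U(D)$, integrating (i) gives
\[
0\ge\int_D^T(b_0-I+A)G\,dt\ge b_0(J-K)-\frac{J^2-K^2}2+\int_D^{t_1}AG\,dt\,.
\]
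Moreover, $\int_D^{t_1}G\,dt=b_0+A(t_1)-K\ge b_0$. The last integral above is therefore at least $Kb_0+\int_D^{t_1}(A-K)G\,dt$. By \eqref{eq:gain},
\[
J(J-2b_0)\ge K^2+2\int_D^{t_1}(A-K)G\,dt>4b\eps\,.
\]
If $J<2b$, the left-hand side would be less than $2b\cdot2\eps$. Hence $J\ge2b$, and $T$ is a launch toward backend~2.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:osc}]
Consider the histories that satisfy $N^*<N_1<N_2$ and $\lambda x_1-b>\eps$ on $[-\tau,0]$, together with $\lambda x_1(0)-\int_{-\tau}^0G>\lambda$. They form an open set, which is non-empty because we may take $x_1\equiv1$. Let $t_0$ be the first zero of $Z$. The probability $x_1$ is non-decreasing on $[0,t_0+\tau]$ and reaches $1$ by time $\tau$. Before $t_0$ we have $\dot Z\ge2u>2\eps$. So $t_0$ is finite and is a launch toward backend~1. Lemma~\ref{lem:swing} then gives alternating launches at times tending to infinity, which proves part~1.

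The same argument applies to the schedules in part~3, with $\vartheta=c\eps$. By \eqref{eq:G0}, between any two consecutive launches some backend satisfies
\begin{equation}\label{eq:peak}
f(N_j)\ge\frac{c\eps b_0}{b\eta}\,.
\end{equation}
The workloads are therefore unbounded if $\eta(t)\to0$, which proves part~3.

For part~2, let $\eta$ be constant and small, and put $n_\eta=f^{-1}(c\eps b_0/(b\eta))$. Consider one swing $[0,T]$ in the notation of Lemma~\ref{lem:swing}, and let $\bar S$ be the average of $N_1+N_2$ over it. This sum changes at rate at most $2\mu$, so \eqref{eq:peak} gives $\bar S\ge n_\eta-2\mu T$.

On $[0,t_1]$ we have $\dot N_1\ge u-\delta\ge\eps/2$. On $[t_2,T]$ we have $N_1\ge Z\ge2\eps(T-t)$. Since $t_2-t_1\le D\le t_1$, one of these two intervals has length at least $T/3$. Hence $\bar S\ge\eps T/36$. Combining the two bounds gives
\[
\bar S\ge\frac{n_\eta}{1+72\mu/\eps}\,.
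\]
The lengths of the swings are bounded, by Proposition~\ref{prop:bounded} and $\bar S\ge\eps T/36$. The long-run average cost thus satisfies the same lower bound. Finally, $n_\eta\to\infty$ as $\eta\to0$. For hyperbolic rates $n_\eta=\frac12\log(1/\eta)+O(1)$, and Proposition~\ref{prop:bounded} gives the matching upper bound.
\end{proof}

\section{Conclusions}

For backends with finite capacity and a well-defined saturation rate, DGD-LB can be tuned to be globally stable on every feasible network exactly when that rate is zero. Under exponential saturation, a locally stable optimum can coexist with an oscillation whose cost grows without bound as the step-size shrinks. Global stability then depends on spare capacity or on the shape of the reported price.

We have not given a necessary and sufficient condition for each individual network. Even for two backends, the constants in Corollary~\ref{cor:threshold} are far apart. The dichotomy also leaves out rates for which $-\ell''/\ell'$ has no limit, although Theorems~\ref{thm:capacity} and~\ref{thm:osc} cover some of them. Finally, all our results concern the fluid model. It would be useful to know how often random arrivals move a large system between the optimum and the oscillation.

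\appendix

\section{Proofs of Results}

\subsection{Proof of Proposition~\ref{prop:bounded}}

We first record a variant of Lemma~5 of \citet{bmw}. Let $S\subseteq\BS$, and suppose that frontend $i$ has a neighbor outside $S$. Suppose also that each of its gradients in $S$ exceeds each of its gradients outside $S$ by at least $\alpha>0$. Then
\begin{equation}\label{eq:leave}
\sum_{j\in S\cap\BS_i}\dot x_{ij}\le-\frac{\eta_i\alpha}2\qquad\text{whenever }\sum_{j\in S\cap\BS_i}x_{ij}>0\,.
\end{equation}
To see this, apply \eqref{eq:proj} to $\bzeta=-\eta_i\boldsymbol g_i$. If $\beta\ge\max_{j\in S\cap\BS_i}\zeta_j+\eta_i\alpha/2$, all components of the projection in $S$ are non-positive, and one is at most $-\eta_i\alpha/2$. Otherwise every component outside $S$ is at least $\eta_i\alpha/2$, and \eqref{eq:leave} follows because the components sum to zero.

Let $B=|\BS|$, $H=3\bar\tau\max_jL_j$ and $\alpha=2/(\bar\tau\min_i\eta_i)$. Fix $n_B>H+\max_jN_j^*$. Since prices are unbounded, we can choose levels $n_B\le\dots\le n_1$ with
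\[
\min_jf_j(n_r-H)\ge\max_jf_j(n_{r+1}+H)+\max_{(i,j)}d_{ij}+\alpha\qquad\text{for }1\le r<B\,.
\]
Let $Q_j=N_j+\sum_iN_{ij}$, so that $\dot Q_j=\sum_i\lambda_ix_{ij}(t)-\ell_j(N_j)$. For $t\ge2\bar\tau$ and $s\in[t-2\bar\tau,t]$ we have $|N_j(s)-Q_j(t)|\le H$. Define
\[
Y(t)=\max_{S\subseteq\BS}\Big\{\sum_{j\in S}Q_j(t)-\sum_{r=1}^{|S|}n_r\Big\}\ge0\,.
\]

Suppose that $t\ge2\bar\tau$ and $Y(t)>0$. Let $S$ be any maximizer, and let $r=|S|\ge1$. Removing or adding one backend cannot increase the objective. Hence $Q_j(t)\ge n_r$ for $j\in S$, and $Q_j(t)\le n_{r+1}$ for $j\notin S$. By the choice of levels, \eqref{eq:leave} applies throughout $[t-\bar\tau,t]$ to every frontend with a neighbor outside $S$. Since $\eta_i\alpha\bar\tau/2\ge1$, such a frontend sends nothing to $S$ at time $t$.

The remaining frontends have all their neighbors in $S$. By flow balance at the equilibrium, their total arrival rate is at most $\sum_{j\in S}\ell_j(N_j^*)$. Therefore
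\[
\sum_{j\in S}\dot Q_j(t)\le-\min_j\big\{\ell_j(n_B-H)-\ell_j(N_j^*)\big\}<0\,.
\]
This holds for every maximizer, so $Y$ reaches zero in finite time and stays there. From then on, $N_j\le Q_j\le n_1$. For two hyperbolic backends we may take $n_1=H+f^{-1}(f(n_2+H)+\tau+\alpha)$, which is $O(\log(1/\eta))$.\qed

\subsection{Proof of Proposition~\ref{prop:regret}}

In both settings the workloads are bounded and Lemma~\ref{lem:conv} applies. Let $e_j=\ell_j(N_j)-\ell_j(N_j^*)$. Concavity gives
\[
f_j(N_j^*)e_j\le N_j-N_j^*\le f_j(N_j)e_j=f_j(N_j^*)e_j+\DD_j\,.
\]
Write $O(1)$ for terms bounded uniformly in $T$. Integrating \eqref{eq:N} gives $\int_0^Te_j=\sum_i\int_0^Ty_{ij}+O(1)$. Also, $\int_0^T(N_{ij}-\lambda_ix_{ij}^*\tau_{ij})=\tau_{ij}\int_0^Ty_{ij}+O(1)$. Since $\DD_j$ is integrable and $\sum_jy_{ij}=0$,
\[
\int_0^T(\cost-\OPT)=\sum_{(i,j)}\big(f_j(N_j^*)+\tau_{ij}\big)\int_0^Ty_{ij}+O(1)=\sum_i\int_0^TR_i+O(1)\,.
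\]
The right-hand side is bounded because each $R_i$ is integrable.\qed

\subsection{Proof of Lemma~\ref{lem:proj}}

For the projection $\Pi$ onto a closed convex cone, the residual $\bzeta-\Pi\bzeta$ is orthogonal to $\Pi\bzeta$. It also has a non-positive inner product with every vector of the cone.

For part~1, the vector $-\by_i$ lies in the tangent cone at $\bx_i$, so $\by_i^\top\Pi\bzeta\le\by_i^\top\bzeta$. Take $\bzeta=-\br_i-\bp_i$.

For part~2, orthogonality gives $2\|\bv_i\|^2+2\br_i^\top\bv_i=-2\bq_i^\top\bv_i\le\|\bq_i\|^2+\|\bv_i\|^2$.

For part~3, replacing $\bq_i$ by $\bp_i$ lowers component $j$ of the argument by $h_j(t-\tau_{ij})\ge0$. This cannot increase the multiplier $\beta$ in \eqref{eq:proj}. Hence $z_{ij}\ge-h_j(t-\tau_{ij})$, and the claim follows from $\sum_jz_{ij}=0$.\qed

\subsection{Proof of Lemma~\ref{lem:drift}}

Fix an arc and drop its indices. Writing the integral below as $\int_{t-\tau}^tq(r)y(2t-\tau-r)\,dr$, we find
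\[
\frac d{dt}\int_0^\tau y(t-s)q(t-\tau+s)\,ds
=q(t)y(t-\tau)-y(t)q(t-\tau)+2\int_0^\tau\dot y(t-s)q(t-\tau+s)\,ds\,.
\]
Since $\dot y=w(v+z)$, the last term is at most $w\int_0^\tau(q^2+v^2+2P|z|)(t-s)\,ds$ in absolute value. Next,
\[
\frac d{dt}\int_0^\tau y(t-s)h(t-\tau-s)\,ds=y(t)h(t-\tau)-y(t-\tau)h(t-2\tau)\,.
\]
For any locally integrable $\phi$, the derivative of $\int_0^\tau(\tau-s)\phi(t-s)\,ds$ is $\tau\phi(t)-\int_0^\tau\phi(t-s)\,ds$. Put $\chi_j=q_j^2+6Ph_j$ and use $|y_{ij}|\le\lambda_i$. The bracket in \eqref{eq:V} plus $\dot C_{ij}+\dot E_{ij}$ is then at most
\[
w_i\tau_{ij}\big(q_j^2+v_{ij}^2+2P|z_{ij}|\big)(t)+w_i\tau_i\big(\chi_j(t)-\chi_j(t-\tau_{ij})\big)+\lambda_i|h_j(t)-h_j(t-2\tau_{ij})|\,.
\]
By parts~2 and~3 of Lemma~\ref{lem:proj},
\begin{align*}
2\tau_i\dot R_i+\sum_jw_i\tau_{ij}\big(v_{ij}^2+2P|z_{ij}|\big)
&\le w_i\tau_i\Big(\|\bv_i\|^2+2\br_i^\top\bv_i+2\br_i^\top\bz_i+2P\sum_j|z_{ij}|\Big)\\
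&\le w_i\tau_i\sum_j\chi_j(t-\tau_{ij})\,.
\end{align*}
When we add these bounds, the delayed values of $\chi_j$ cancel. Since $q_j^2\le\chi_j$, we obtain \eqref{eq:drift}.

Now let the thresholds be infinite, so that $\dot y=wv$. For real numbers $y,q$ we have $-yq+w\tau_iq^2\ge-y^2/(4w\tau)$. Hence
\[
C_{ij}\ge-\frac1{4w\tau}\int_0^\tau y(t-s)^2ds+w\int_0^\tau(\tau-s)v(t-s)^2ds\,.
\]
By Cauchy--Schwarz, $y(t-s)^2\le\frac32y(t)^2+3w^2\tau\int_0^sv(t-r)^2dr$. Substituting this bound gives $C_{ij}\ge-3y_{ij}(t)^2/(8w_i)$, and so $W\ge V/4$.\qed

\subsection{Proof of Lemma~\ref{lem:conv}}

The workloads and routing probabilities are bounded, so $W$ is bounded below. By \eqref{eq:decay}, $W$ converges and all $R_i$ and $\DD_j$ are integrable. The solution is Lipschitz on $[0,\infty)$, so these functions are uniformly continuous and tend to zero. By Assumption~\ref{as:main}, $\bN(t)\to\bN^*$. In particular $q_j\to0$, while $h_j$ and $\bz_i$ vanish eventually.

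Inequality \eqref{eq:speed} therefore holds for large $t$. It gives $\int_{t-2\bar\tau}^t\|\bv_i\|^2\to0$. It follows that $\by_i(t)-\by_i(t-s)\to0$ uniformly in $s\in[0,2\bar\tau]$, and that
\begin{equation}\label{eq:opial}
W(t)-\sum_i\frac{\|\by_i(t)\|^2}{2w_i}\to0\,.
\end{equation}
Integrating \eqref{eq:N} over $[t-\bar\tau,t]$ now shows that $\sum_iy_{ij}(t)\to0$. Together with $R_i\to0$, this implies that $(\bN^*,\bx^\circ)$ is an equilibrium for every limit point $\bx^\circ$ of $\bx(t)$.

Take one such equilibrium as the reference. The corresponding $W$ converges, so $\sum_i\|\by_i\|^2/(2w_i)$ converges by \eqref{eq:opial}. It tends to zero along a subsequence. Hence $\bx(t)\to\bx^\circ$.\qed

\subsection{Proof of Lemma~\ref{lem:three}}

In this proof, the subscripts $1$, $2$ and $m$ denote evaluation at $N_1$, $N_2$ and $m$. For constant $\eta$, equation \eqref{eq:two} gives
\begin{align}
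\dot U&=uG-b\eta\big[(f_1-f_m)(\ell_1-b)+(f_m-f_2)(b-\ell_2)\big]\,,\label{eq:Udot}\\
\dot G&=b\eta\big[f_1'(u+b-\ell_1)+f_2'(u-b+\ell_2)\big]\,,\label{eq:Gdot}
\end{align}
and $\dot Z=2u-(\ell_1-\ell_2)$. A time-varying step-size adds $(\dot\eta/\eta)U$ to \eqref{eq:Udot} and $(\dot\eta/\eta)G$ to \eqref{eq:Gdot}. Note that $\ell_1-b\le\delta$ and $N_1\ge m\ge N^*$.

\paragraph{Case (A).} The hypothesis implies that $\mu<\infty$. Choose $c>0$ such that $f'\ge4cf$ at all large workloads, and put $\eps=\frac\mu{40}\min\{1,c\tau\mu\}$. Then $\eps\le\nu b/20$ when $\rho\ge1/2$. Choose $n_0$ such that $f'\ge4cf$ on $[n_0,\infty)$ and $\mu-\ell(n_0)\le\eps/2$. As $\rho\to1$ we have $\delta\to0$ and $N^*\to\infty$. We can therefore choose $\rho_0\in[1/2,1)$ such that every $\rho\in(\rho_0,1)$ satisfies
\[
\delta\le\frac\eps4\,,\qquad N^*\ge n_0+\frac1{4c}\,,\qquad e^{-4c(N^*-n_0)}\le\frac\eps{2\mu}\,,\qquad c\eps f(N^*)\ge\mu\max_{[0,n_0]}f'\,.
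\]

For (i), the first product in the bracket of \eqref{eq:Udot} is at most $\frac\eps4(f_1-f_2)$. We claim that the second is at most $\frac\eps2(f_1-f_2)$. If $N_2\ge n_0$, this follows from $b-\ell_2\le\eps/2$. Otherwise $N_1-m=m-N_2\ge N^*-n_0$, so
\[
f_m-f_2\le\frac{f_m}{f_1}(f_1-f_2)\le\frac\eps{2\mu}(f_1-f_2)\,,
\]
and the claim follows from $b-\ell_2\le\mu$. Finally, $U\le b\eta\int_m^{N_1}f\le G/(4c)$. A schedule with $|\dot\eta|\le c\eps\eta$ therefore lowers $\dot U$ by at most $\eps G/4$. The three losses sum to at most $\eps G$.

For (ii), let $u\ge\eps$. Then $u+b-\ell_1\ge u/2+\eps/4$, so the first product in \eqref{eq:Gdot} is at least $2cuf_1+c\eps f(N^*)$. The second is non-negative if $N_2\ge n_0$, and at least $-\mu\max_{[0,n_0]}f'$ otherwise. Allowing for the schedule, we get $\dot G\ge2cuG-c\eps G\ge cuG$.

For (iii), $Z\le1/(2c)$ implies $N_2\ge n_0$, so $\ell_1-\ell_2\le\eps$.

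\paragraph{Case (B).} Take $c=1$ and $\eps=2\delta$. Since $Db=\lambda\tau$ and $\delta/b=(1-\rho)/\rho$, the hypothesis says that $\eps\le\nu b/20$. Put $\varphi(n)=e^{2(n-k)}$. From \eqref{eq:hyp},
\[
f=s(1+\varphi)\,,\qquad \mu-\ell=\frac{\log(1+1/\varphi)}{2s}\,.
\]
In particular, $\varphi\cdot(\mu-\ell)$ is increasing. We have $\varphi_1=e^Z\varphi_m$ and $\varphi_2=e^{-Z}\varphi_m$, so
\[
\mu-\ell_2\le e^Z(\mu-\ell_m)\le e^Z\delta\,.
\]
This gives (iii), because $e^{1/2}<2$. It also bounds the bracket in \eqref{eq:Udot} by
\[
s\varphi_m\delta\big[(e^Z-1)+(1-e^{-Z})(e^Z-1)\big]\le2\delta(f_1-f_m)\le\eps(f_1-f_2)\,,
\]
which gives (i). Finally, the bracket in \eqref{eq:Gdot} equals
\[
2s\big[u(\varphi_1+\varphi_2)-\delta(\varphi_1-\varphi_2)+\varphi_1(\mu-\ell_1)-\varphi_2(\mu-\ell_2)\big]\,.
\]
For $u\ge2\delta$ this is at least $2(u-\delta)(f_1-f_2)\ge u(f_1-f_2)$, which gives (ii).\qed

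\end{document}
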